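# Tight Bounds Between Similarity and Strength for Any Number of Subsampled Newton Directions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yen and Lin justify the use of subsampled Newton directions in the common-directions method by a theorem on two directions: if they are similar, both are close to the Newton direction of their averaged Hessian. In this work, we find the exact form of this theorem for any number of directions and features. Suppose that the directions are exact, share a gradient, and span at most $r\ge2$ dimensions, and that their Hessians average to the full Hessian. If all pairwise similarities exceed $(r-2)/(r-1)$, and also $1/2$ when there are more than two directions, we give explicit positive lower bounds on the strength of each direction and of their span. No condition number or sample size is involved. Logistic regression examples show that the thresholds and bounds are optimal, with $r$ features for the first bound and $r+1$ for the second. Under conditions on signed cosines and residuals, we extend the bounds to inexact directions and changing gradients.**

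## I. Introduction

The common-directions method of Wang et al. [1] and its limited-memory version by Lee et al. [2] take Newton steps within a small subspace. Yen and Lin [3] proposed to build this subspace from subsampled Newton directions [4], on the grounds that such directions are strong whenever they resemble one another.

Their Theorem 3 proves this for two directions, relative to a weighted average of the two subsampled Hessians. Recovering the full Hessian usually takes more subsets, twenty in their experiments. For this case, they give an informal argument but no bound.

Other analyses start from the sampling distribution. Roosta-Khorasani and Mahoney [5] and Wang et al. [6] take enough samples to approximate the Hessian spectrally. Dereziński and Mahoney [7] and, recently, Subedi et al. [8] reduce the bias of averaged directions. These works do not determine what the observed similarity alone implies.

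In this work, we answer that question for exact directions with a common gradient whose Hessians average to the full Hessian. We obtain the best possible bound on each direction for every number of subsets, number of features, and level of similarity. The theorem of [3] is the case of two subsets. With more subsets, similarity implies strength above an explicit threshold, and it guarantees nothing at or below that threshold.

Our proofs draw on ideas from outside optimization. We treat the Newton direction as a matrix-weighted average, an object studied by Chamberlain and Leamer [9], and we use the spherical Jung theorem [10]. The closest result concerns quantum state exclusion [11], [12], with a recent extension in [13]. It says that if $m$ unit vectors $\mathbf v_j$ have pairwise absolute inner products above $(m-2)/(m-1)$, then no positive semidefinite matrices $R_j$ with $R_j\mathbf v_j=\mathbf 0$ sum to the identity. The form of our threshold, the use of trace inequalities, and the equiangular configurations in our examples all appear in that literature. What we add are the optimal quantitative bounds above the threshold and their dependence on the rank instead of the number of vectors.

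Section II reviews the method and the theorem of [3]. Section III gives our bounds and their tightness. Section IV treats inexact directions, and Section V applies the result to the iterates of the method. Section VI discusses practical use, and Section VII concludes. All proofs are in the appendix.

## II. Review of the Common-Directions Method and Subsampled Newton Directions

For instances $(y_i,\mathbf x_i)$ with $\mathbf x_i\in R^n$ and a parameter $C>0$, we minimize

$$f(\mathbf w)=\frac12\mathbf w^T\mathbf w+C\sum_{i=1}^l\xi(\mathbf w;\mathbf x_i,y_i).$$

The loss $\xi$ is convex and twice continuously differentiable in $\mathbf w$. Logistic regression uses $\xi=\log(1+\exp(-y\mathbf w^T\mathbf x))$.

Let $\mathbf g\ne\mathbf 0$ and $H$ be the gradient and the Hessian at an iterate. The Newton direction $\mathbf s=-H^{-1}\mathbf g$ minimizes $q(\mathbf u)=\frac12\mathbf u^TH\mathbf u+\mathbf g^T\mathbf u$. The common-directions method instead minimizes $q$ over the column span of a matrix $P$ and then conducts a line search.

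Following [3], we measure strength and similarity by

$$\mu(P)=\frac{\min_{\mathbf t}q(P\mathbf t)}{q(\mathbf s)},\qquad \tau_H(\mathbf u,\mathbf v)=\frac{|\mathbf u^TH\mathbf v|}{\|\mathbf u\|_H\|\mathbf v\|_H},$$

where $\|\mathbf u\|_H^2=\mathbf u^TH\mathbf u$. Minimizing $q$ along each line, as in [3, Proposition 1], gives

$$\mu(P)=\max_{\mathbf 0\ne\mathbf p\in\operatorname{span}(P)}\tau_H(\mathbf p,\mathbf s)^2.\tag{1}$$

A training subset $S_i$ defines a subsampled Hessian and a subsampled Newton direction,

$$\bar H_i=I+\frac{Cl}{|S_i|}\sum_{j\in S_i}\nabla^2\xi(\mathbf w;\mathbf x_j,y_j),\qquad \bar{\mathbf s}_i=-\bar H_i^{-1}\mathbf g.$$

Theorem 3 of [3] states that if $\bar H$ is a convex combination of $\bar H_1$ and $\bar H_2$, then

$$\min_{i=1,2}\tau_{\bar H}(\bar{\mathbf s}_i,-\bar H^{-1}\mathbf g)\ge\tau_{\bar H}(\bar{\mathbf s}_1,\bar{\mathbf s}_2).\tag{2}$$

Both the target direction and the metric in (2) depend on the chosen pair.

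## III. Strength of Similar Subsampled Newton Directions

In this section, we extend (2) to any number of subsets and show that the extension cannot be improved.

### A. Notation

*Assumption 1:* The matrices $\bar H_1,\dots,\bar H_m$ are symmetric positive definite, $m\ge2$, and $H=\sum_i\beta_i\bar H_i$ with $\beta_i\ge0$ and $\sum_i\beta_i=1$.

The full Hessian satisfies this assumption whenever the subsets partition the data, as in the implementation of [3].

For an integer $r\ge2$, let $\zeta_r=(r-2)/(r-1)$. For $\zeta\in[\zeta_r,1]$, write $\delta=1-\zeta$ and define

$$F_r(\zeta)=\frac{(r-1)\zeta\sqrt{1-(r-2)\delta}-(r-2)\delta\sqrt{1+(r-1)\zeta}}{1+(r-2)\zeta},$$

$$G_r(\zeta)=1-\frac{(r-1)^2\delta}{1+(r-1)\zeta}.$$

Both functions are zero at $\zeta_r$, positive above it, and equal to one at $\zeta=1$. We write $\angle_H(\mathbf u,\mathbf v)\in[0,\pi]$ for the angle in the inner product $\mathbf u^TH\mathbf v$.

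### B. Lower Bounds on the Strength

Our main result is the following.

*Theorem 1:* Let Assumption 1 hold, and let $P=[\bar{\mathbf s}_1,\dots,\bar{\mathbf s}_m]$ have rank at most $r$, where $r\ge2$. Suppose that

$$\tau_H(\bar{\mathbf s}_i,\bar{\mathbf s}_j)\ge\zeta>\zeta_r\quad\text{for all }i,j.$$

If $m\ge3$, suppose also that $\zeta>1/2$, which is automatic unless $r=2$. Then

$$\min_i\tau_H(\bar{\mathbf s}_i,\mathbf s)\ge F_r(\zeta)\tag{3}$$

and

$$\mu(P)\ge G_r(\zeta).\tag{4}$$

One can always take $r=\min\{m,n\}$. Since $F_2(\zeta)=\zeta$, the first result reduces to (2) when $m=2$.

The second result concerns the step that the common-directions method takes. Theorem 2 of [3] bounds $\mu(P)$ through the strengths of the individual directions, which depend on the unknown $\mathbf s$. In contrast, (4) needs only their similarities.

### C. Tightness of the Bounds

One may hope for better bounds when the matrices come from linear classification. The next theorem rules this out.

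*Theorem 2:* Let $2\le r\le m$, $n\ge r$, $\zeta\in[\zeta_r,1)$, and $\eta>0$. Consider logistic regression problems at $\mathbf w=\mathbf 0$, with $n$ features and a partition into $m$ subsets of equal size, for which $\operatorname{rank}(P)\le r$ and $\tau_H(\bar{\mathbf s}_i,\bar{\mathbf s}_j)\ge\zeta$ for all $i,j$.

1) Some such problem has $\min_i\tau_H(\bar{\mathbf s}_i,\mathbf s)<F_r(\zeta)+\eta$.
2) If $n>r$, some such problem has $\mu(P)<G_r(\zeta)+\eta$.
3) If $r=2$, $m\ge3$, and $\zeta=1/2$, both statements hold with $F_r(\zeta)$ and $G_r(\zeta)$ replaced by zero.

The restriction $n>r$ in the second statement is natural because $\mu(P)=1$ when $P$ has rank $n$.

For all $m,n\ge2$, Theorems 1 and 2 identify the best constant in (3). It is $F_{\min\{m,n\}}(\zeta)$ if $\zeta$ meets the conditions of Theorem 1 with $r=\min\{m,n\}$, and it is zero otherwise.

For example, take twenty subsets and $n>20$. Pairwise similarities of at least $0.99$ guarantee $\mu(P)>0.81$. However, all similarities can be at least $18/19\approx0.947$ while $\mu(P)$ is arbitrarily small. The informal claim in [3] is therefore correct, but the similarity it requires increases with the rank.

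## IV. Inexact Directions and Changing Gradients

In practice, the directions come from a few conjugate gradient (CG) steps, and each uses the gradient of a different iterate. Some control of the error is necessary. After one CG step from zero with a common gradient, all directions are parallel to $\mathbf g$, however weak that direction is.

The following theorem covers arbitrary directions. It uses signed cosines in place of $\tau_H$.

*Theorem 3:* Let Assumption 1 hold. Let $\mathbf p_1,\dots,\mathbf p_m$ be nonzero vectors spanning at most $r\ge2$ dimensions, with

$$\cos\angle_H(\mathbf p_i,\mathbf p_j)\ge\zeta>\zeta_r\quad\text{for all }i,j.\tag{5}$$

Let $\mathbf s$ be any nonzero vector such that

$$\angle_H(H^{-1}\bar H_i\mathbf p_i,\mathbf s)\le\epsilon<\pi/2\quad\text{for all }i.\tag{6}$$

Then

$$\max_i\angle_H(\mathbf p_i,\mathbf s)\le\arccos F_r(\zeta)+\epsilon,$$

and some nonzero $\mathbf p$ in the span of the $\mathbf p_i$ satisfies

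$$\angle_H(\mathbf p,\mathbf s)\le\arccos\sqrt{G_r(\zeta)}+\epsilon.$$

For the Newton direction $\mathbf s$, condition (6) holds whenever

$$\|\bar H_i\mathbf p_i+\mathbf g\|_{H^{-1}}\le\sin\epsilon\,\|\mathbf g\|_{H^{-1}},$$

because this inequality says that $\|H^{-1}\bar H_i\mathbf p_i-\mathbf s\|_H\le\sin\epsilon\,\|\mathbf s\|_H$. The residual includes both the CG error and the change of the gradient. Its effect on the angle is not amplified by the number of subsets.

## V. Convergence

We next apply Theorem 3 to the iterates $\mathbf w_k$ without assuming that the gradient changes little. Let $\mathbf g_k$, $\tilde H_k$, $\tilde{\mathbf s}_k$, and $\mathbf u_k$ be the gradient, subsampled Hessian, search direction, and update direction at iteration $k$. Let $\mathbf w^*$ be the minimizer of $f$, and define

$$J_k=\{k-m+1,\dots,k\},\qquad M_k=\frac1m\sum_{j\in J_k}\tilde H_j.$$

*Assumption 2:* The data are partitioned into $m\ge2$ subsets of equal size, which are used cyclically. The matrix $P_k$ contains $\tilde{\mathbf s}_j$ for $j\in J_k$ and $\mathbf u_j$ for $j\in J_k\setminus\{k\}$. Backtracking starts from step size one, with an Armijo constant below $1/2$. Finally, $\mathbf w_k\ne\mathbf w^*$ and $\mathbf w_k\to\mathbf w^*$.

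This choice of $P_k$ is the Mixed strategy of [2], [3] with $2m-1$ directions. Conditions that ensure $\mathbf w_k\to\mathbf w^*$ are given in [3, Section V].

*Theorem 4:* Let Assumption 2 hold. Fix $r\ge2$, $\zeta\in(\zeta_r,1]$, and $\epsilon\ge0$ such that $\theta+\epsilon<\pi/2$, where $\theta=\arccos\sqrt{G_r(\zeta)}$. Consider any $k$ for which the directions $\tilde{\mathbf s}_j$, $j\in J_k$, span at most $r$ dimensions, satisfy (5) with $H=M_k$, and have

$$\|\tilde H_j\tilde{\mathbf s}_j+\mathbf g_j\|_{M_k^{-1}}\le\sin\epsilon\,\|\mathbf g_j\|_{M_k^{-1}}.$$

Then

$$\frac{f(\mathbf w_{k+1})-f(\mathbf w^*)}{f(\mathbf w_{k-m+1})-f(\mathbf w^*)}\le\sin^2(\theta+\epsilon)+o(1).$$

The term $o(1)$ vanishes as $k\to\infty$, and it is zero if $\xi$ is quadratic.

For exact directions, the factor is $1-G_r(\zeta)+o(1)$. The theorem does not assert that the directions will be similar. It says that a pass over the subsets with accurate and sufficiently aligned directions cannot be slow near the solution.

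## VI. Other Algorithmic Considerations

The rank and the similarities in Theorem 1 can be read from $P^THP$, which the common-directions method already forms. Evaluating (3) and (4) thus needs no further access to the data.

Theorem 2 describes the worst case. If an upper bound on the subsampled Hessians is known, a lower similarity can suffice, and only its average matters.

*Proposition 1:* Let Assumption 1 hold, and let $\bar H_i\preceq LH$ for all $i$. If $\bar\zeta=\sum_{i,j}\beta_i\beta_j\cos\angle_H(\bar{\mathbf s}_i,\bar{\mathbf s}_j)$ is positive, then

$$\mu([\bar{\mathbf s}_1,\dots,\bar{\mathbf s}_m])\ge1-(L-1)\frac{1-\bar\zeta}{\bar\zeta}.$$

## VII. Conclusions

We determine how much strength follows from the pairwise similarity of exact subsampled Newton directions that share a gradient and whose Hessians average to the full Hessian. The bounds contain the theorem of Yen and Lin as the case of two subsets, and they are tight for logistic regression. Under conditions on signed cosines and residuals, they carry over to inexact directions and to the local progress of the method.

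## References

[1] P.-W. Wang, C.-P. Lee, and C.-J. Lin. The common-directions method for regularized empirical risk minimization. *JMLR*, 20:1–49, 2019.

[2] C.-P. Lee, P.-W. Wang, and C.-J. Lin. Limited-memory common-directions method for large-scale optimization: convergence, parallelization, and distributed optimization. *Math. Program. Comput.*, 2022.

[3] J.-N. Yen and C.-J. Lin. Limited-memory common-directions method with subsampled Newton directions for large-scale linear classification. In *ICDM*, 2021.

[4] R. H. Byrd, G. M. Chin, W. Neveitt, and J. Nocedal. On the use of stochastic Hessian information in optimization methods for machine learning. *SIAM J. Optim.*, 21(3):977–995, 2011.

[5] F. Roosta-Khorasani and M. W. Mahoney. Sub-sampled Newton methods. *Math. Program.*, 174:293–326, 2019.

[6] S. Wang, F. Roosta-Khorasani, P. Xu, and M. W. Mahoney. GIANT: globally improved approximate Newton method for distributed optimization. In *NeurIPS*, 2018.

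[7] M. Dereziński and M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. In *NeurIPS*, 2019.

[8] N. Subedi, I. Snahoshchenko, and P. Zhao. Finite-time Hessian sketching below the effective-dimension threshold. arXiv:2612.31865, 2026.

[9] G. Chamberlain and E. E. Leamer. Matrix weighted averages and posterior bounds. *J. R. Stat. Soc. B*, 38(1):73–84, 1976.

[10] B. V. Dekster. The Jung theorem for spherical and hyperbolic spaces. *Acta Math. Hungar.*, 67(4):315–331, 1995.

[11] S. Bandyopadhyay, R. Jain, J. Oppenheim, and C. Perry. Conclusive exclusion of quantum states. *Phys. Rev. A*, 89:022336, 2014.

[12] N. Johnston, V. Russo, and J. Sikora. Tight bounds for antidistinguishability and circulant sets of pure quantum states. arXiv:2311.17047, 2023.

[13] N. Johnston, B. Lovitz, V. Russo, and J. Sikora. Sharp bounds for perfect quantum state classification beyond antidistinguishability. arXiv:2609.17411, 2026.

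## Appendix

### A. Normalization and Scalar Identities

The substitution $\mathbf p\to H^{1/2}\mathbf p$, $\mathbf g\to H^{-1/2}\mathbf g$, $\bar H_j\to H^{-1/2}\bar H_jH^{-1/2}$ preserves all quantities in Theorems 1 and 3 and Proposition 1. In their proofs, we therefore take $H=I$. The matrices $A_j=\beta_j\bar H_j$ are then positive semidefinite and sum to $I$.

Let $d=r-1$ and $\zeta_r<\zeta<1$, so that $0<\delta<1/d$. Define

$$\sigma=\sqrt{\delta/d},\quad a=\sqrt{1-(d-1)\delta},\quad b=\sqrt{1+d\zeta},\quad N=\sqrt{\zeta+\sigma^2}.$$

Expanding the squares gives

$$\zeta^2+\sigma^2b^2=a^2+(d-1)^2\sigma^2=\frac{1+\sigma^2a^2}{1+\delta}=N^2.$$

Hence there are angles $\phi,\psi,\chi\in[0,\pi/2)$ whose (cosine, sine) pairs are, respectively,

$$\frac{(\zeta,\sigma b)}{N},\qquad\frac{(a,(d-1)\sigma)}{N},\qquad\frac{(1,\sigma a)}{N\sqrt{1+\delta}}.\tag{7}$$

The addition formulas yield

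$$\cos(\phi+\psi)=F_r(\zeta),\qquad(\cos(\psi+\chi),\sin(\psi+\chi))=\frac{(a,d\sigma)}{\sqrt{1+\delta}}.\tag{8}$$

The numerator of $F_r(\zeta)$ is $d\zeta a-(d-1)\delta b$. It is positive because $d\zeta>d-1$ and

$$a^2-\delta^2b^2=(1-d\delta)(1+\delta-\delta^2)>0.$$

Let $\gamma=\phi-\chi$. Since $a^2\ge1/d$ and $b^2\ge d$, we have

$$a(b-\zeta a)-d\delta(\zeta+\sigma^2ab)=(1-\delta^2)(ab-1)\ge0.$$

Consequently,

$$\tan\gamma=\frac{\sigma(b-\zeta a)}{\zeta+\sigma^2ab}\ge\frac{\delta d\sigma}{a}=\delta\tan(\psi+\chi)>0,\tag{9}$$

and in particular $0<\gamma<\pi/2$.

### B. Three Lemmas

In this subsection, $\mathbf v_1,\dots,\mathbf v_m$ are unit vectors whose span $U$ has dimension at most $r=d+1$. We denote by $\mathcal K$ the set of nonnegative combinations of $A_1\mathbf v_1,\dots,A_m\mathbf v_m$.

The first lemma turns a spherical cap containing the $\mathbf v_j$ into a vector of $\mathcal K$.

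*Lemma 1:* Let $0\le t<1/d$, and let $\mathbf c\in U$ be a unit vector with $\mathbf c^T\mathbf v_j\ge(1+t)^{-1/2}$ for all $j$. Let $\Pi$ be the orthogonal projector onto $U\cap\mathbf c^\perp$. Then some $\mathbf z\in\mathcal K$ satisfies

$$\|\mathbf z\|\le1,\qquad\mathbf c^T\mathbf z\ge\sqrt{1-dt+t\|\Pi\mathbf z\|^2}.$$

*Proof:* Define

$$Z_j=\begin{cases}\dfrac{A_j\mathbf v_j\mathbf v_j^TA_j}{\mathbf v_j^TA_j\mathbf v_j}&\text{if }\mathbf c^TA_j\mathbf v_j>0,\\[2mm]0&\text{otherwise,}\end{cases}$$

and let $R_j=A_j-Z_j$ and $Z=\sum_jZ_j$. The Cauchy–Schwarz inequality gives $R_j\succeq0$, so $0\preceq Z\preceq I$. In the first case $R_j\mathbf v_j=\mathbf 0$, and in the second $R_j=A_j$. Thus $\mathbf c^TR_j\mathbf v_j\le0$ in both cases.

The vector $\mathbf h_j=\mathbf v_j/(\mathbf c^T\mathbf v_j)-\mathbf c$ lies in $U\cap\mathbf c^\perp$ and has squared norm at most $t$. Hence $\mathbf h_j\mathbf h_j^T\preceq t\Pi$. Expanding $\mathbf h_j^TR_j\mathbf h_j$, we obtain

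$$\mathbf c^TR_j\mathbf c\le\mathbf h_j^TR_j\mathbf h_j\le t\operatorname{tr}(\Pi R_j).$$

We sum over $j$ and use $\sum_jR_j=I-Z$ and $\operatorname{tr}\Pi\le d$ to get

$$\mathbf c^TZ\mathbf c\ge1-dt+t\operatorname{tr}(\Pi Z)>0.$$

Take $\mathbf z=Z\mathbf c/\sqrt{\mathbf c^TZ\mathbf c}$. It belongs to $\mathcal K$ by the definition of $Z_j$. By the Cauchy–Schwarz inequality, $\mathbf z\mathbf z^T\preceq Z$, so $\|\mathbf z\|\le1$ and $\|\Pi\mathbf z\|^2\le\operatorname{tr}(\Pi Z)$. The result follows from $\mathbf c^T\mathbf z=\sqrt{\mathbf c^TZ\mathbf c}$. ∎

The second lemma supplies two caps. Its first part is the spherical Jung theorem [10], whose short proof we include. The tight bound (3) needs the second part, in which the center is moved toward a prescribed vector.

*Lemma 2:* Suppose $\mathbf v_i^T\mathbf v_j\ge\zeta$ for all $i,j$, where $\zeta_r<\zeta<1$.

1) Some unit $\mathbf c\in U$ has $\mathbf c^T\mathbf v_j\ge\kappa$ for all $j$, where $\kappa=\sqrt{\zeta+\delta/r}=(1+d\delta/b^2)^{-1/2}$.
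2) For each $i$, some unit $\mathbf c_i\in U$ has $\angle(\mathbf c_i,\mathbf v_i)\le\gamma$ and $\mathbf c_i^T\mathbf v_j\ge(1+\delta)^{-1/2}$ for all $j$.

*Proof:* Let $\mathbf v$ have minimum norm in the convex hull of the $\mathbf v_j$. Then $\mathbf v^T\mathbf v_j\ge\|\mathbf v\|^2\ge\zeta>0$ for all $j$, and $\mathbf v$ is a convex combination of those $\mathbf v_j$ with $\mathbf v^T\mathbf v_j=\|\mathbf v\|^2$. These lie in an affine space of dimension at most $r-1$. By Carathéodory's theorem, at most $r$ nonzero weights $\lambda_j$ are needed. Therefore,

$$\|\mathbf v\|^2\ge\zeta+\delta\sum_j\lambda_j^2\ge\zeta+\delta/r,$$

and $\mathbf c=\mathbf v/\|\mathbf v\|$ proves the first part.

Let $\omega=\angle(\mathbf c,\mathbf v_i)\le\arccos\kappa$. If $\omega\le\gamma$, then $\mathbf c_i=\mathbf c$ works because $b^2\ge d$. Otherwise, take the unit vector

$$\mathbf c_i=\frac{\sin(\omega-\gamma)\,\mathbf v_i+\sin\gamma\,\mathbf c}{\sin\omega},$$

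which has angle $\gamma$ with $\mathbf v_i$. For every $j$,

$$\mathbf c_i^T\mathbf v_j\ge\zeta\cos\gamma+\sin\gamma\,\frac{\kappa-\zeta\cos\omega}{\sin\omega}.$$

As a function of $\omega$, the last fraction has derivative $(\zeta-\kappa\cos\omega)/\sin^2\omega$. This is nonpositive on $(0,\arccos\kappa]$ because $\kappa^2\ge\zeta$. The fraction is thus at least $\kappa\delta/\sqrt{1-\kappa^2}=\sigma b$. From (7),

$$\mathbf c_i^T\mathbf v_j\ge N\cos(\phi-\gamma)=N\cos\chi=(1+\delta)^{-1/2}.\qquad∎$$

*Lemma 3:* Suppose $\mathbf v_i^T\mathbf v_j\ge\zeta>\zeta_r$ for all $i,j$.

1) There are nonzero $\mathbf c\in U$ and $\mathbf z\in\mathcal K$ with $\cos\angle(\mathbf c,\mathbf z)\ge\sqrt{G_r(\zeta)}$.
2) For each $i$, there is a nonzero $\mathbf z_i\in\mathcal K$ with $\cos\angle(\mathbf v_i,\mathbf z_i)\ge F_r(\zeta)$.

*Proof:* If $\zeta=1$, all $\mathbf v_j$ coincide and $\mathbf v_1=\sum_jA_j\mathbf v_j\in\mathcal K$, so both parts hold. Assume $\zeta<1$.

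For the first part, apply Lemma 1 to the center $\mathbf c$ of Lemma 2 with $t=d\delta/b^2\le\delta$. For this value, $1-dt=G_r(\zeta)$.

For the second part, apply Lemma 1 to $\mathbf c_i$ with $t=\delta$ to obtain $\mathbf z_i$, and let $\rho=\|\Pi\mathbf z_i\|$. Since $(\mathbf c_i^T\mathbf z_i)^2+\rho^2\le1$, we have $(1+\delta)\rho^2\le d\delta$. By (8), this means

$$\rho\le\bar\rho\equiv\sin(\psi+\chi).$$

Because $\mathbf v_i\in U$ is within angle $\gamma$ of $\mathbf c_i$,

$$\mathbf v_i^T\mathbf z_i\ge\Phi(\rho)\equiv\cos\gamma\sqrt{1-d\delta+\delta\rho^2}-\rho\sin\gamma.$$

At $\bar\rho$, the square root equals $\cos(\psi+\chi)$. By (9),

$$\Phi'(\bar\rho)=\delta\tan(\psi+\chi)\cos\gamma-\sin\gamma\le0.$$

Since $\Phi$ is convex, it is nonincreasing on $[0,\bar\rho]$. Therefore,

$$\mathbf v_i^T\mathbf z_i\ge\Phi(\bar\rho)=\cos(\gamma+\psi+\chi)=\cos(\phi+\psi)=F_r(\zeta)>0.$$

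Together with $\|\mathbf z_i\|\le1$, this completes the proof. ∎

### C. Proof of Theorem 1

Choose $\mathbf v_j=\pm\bar{\mathbf s}_j/\|\bar{\mathbf s}_j\|$ so that $\mathbf v_1^T\mathbf v_j\ge\zeta$ for all $j$. Then all pairwise inner products are at least $\zeta$. This is immediate for $m=2$. For $m\ge3$, a pair with $\mathbf v_i^T\mathbf v_j\le-\zeta$ would give

$$\|\mathbf v_i+\mathbf v_j-\mathbf v_1\|^2\le3-6\zeta<0.$$

Since $\bar H_j\bar{\mathbf s}_j=-\mathbf g=\mathbf s$, every vector in $\mathcal K$ is a multiple of $\mathbf s$. The second part of Lemma 3 now gives (3). The first part and (1) give (4). ∎

### D. Proof of Theorem 2

**Realization by logistic regression.** Let $B_1,\dots,B_m$ be positive definite, and let $\mathbf e$ be a unit vector. For a sufficiently large $K$, we can find vectors $\mathbf x_{ij}$ with

$$KB_i-I-\frac{Cm}{4}\mathbf e\mathbf e^T=\frac{Cm}{2}\sum_{j=1}^n\mathbf x_{ij}\mathbf x_{ij}^T\quad\text{for all }i.$$

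Let the $i$th subset consist of $(+1,\mathbf e)$ and the $2n$ instances $(\pm1,\mathbf x_{ij})$. At $\mathbf w=\mathbf 0$, the logistic loss has gradient $-y\mathbf x/2$ and Hessian $\mathbf x\mathbf x^T/4$. Thus $\bar H_i=KB_i$ and $\mathbf g=-Cm\,\mathbf e/2$. Up to positive factors,

$$\bar{\mathbf s}_i=B_i^{-1}\mathbf e,\qquad H=\sum_iB_i,\qquad\mathbf s=H^{-1}\mathbf e.$$

It remains to choose the $B_i$ and $\mathbf e$.

**Statements 1 and 2.** For every $\zeta\in(\zeta_r,1)$, we construct a family in which the pairwise similarities have limits at least $\zeta$ and the quantity of interest has limit at most $F_r(\zeta)$ or $G_r(\zeta)$. By the continuity of $F_r$ and $G_r$, using a value slightly larger than the prescribed $\zeta$ then proves the statements.

Let $t=r-1$ for the first statement and $t=r$ for the second. Take orthonormal vectors $\mathbf e,\mathbf e_1,\dots,\mathbf e_t$. For $j\le t$, define

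$$\mathbf v_j=\sqrt{1-(t-1)\delta}\,\mathbf e+\sqrt\delta\sum_{i\ne j}\mathbf e_i,\qquad B_j^0=\mathbf e_j\mathbf e_j^T+\frac1t\Big(I-\sum_{i=1}^t\mathbf e_i\mathbf e_i^T\Big).$$

These unit vectors have pairwise inner products $\zeta$. The matrices $B_j^0$ are positive semidefinite and sum to $I$, and $B_j^0\mathbf v_j$ is a positive multiple of $\mathbf e$.

For the second statement, the projection of $\mathbf e$ onto the span of the $\mathbf v_j$ is parallel to $\sum_j\mathbf v_j$. Its squared norm is

$$\frac{r(1-(r-1)\delta)}{1+(r-1)\zeta}=G_r(\zeta).$$

For the first statement, we add $B_r^0=0$ and

$$\mathbf v_r=\cos(\phi+\psi)\,\mathbf e+\frac{\sin(\phi+\psi)}{\sqrt d}\sum_{i=1}^d\mathbf e_i.$$

By (7) and (8), $\mathbf v_r^T\mathbf v_j=N\cos\phi=\zeta$ for $j<r$, and $\mathbf v_r^T\mathbf e=F_r(\zeta)>0$.

In both cases, set $\mathbf v_j=\mathbf v_1$ and $B_j^0=0$ for $r<j\le m$. For $\lambda>0$, let

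$$B_j=B_j^0+\lambda(\mathbf e\mathbf e^T+I-\mathbf v_j\mathbf v_j^T).$$

Since $\mathbf e^T\mathbf v_j>0$, each $B_j$ is positive definite and $B_j^{-1}\mathbf e$ is a positive multiple of $\mathbf v_j$. The span of the directions is thus independent of $\lambda$ and has dimension at most $r$. As $\lambda\to0$, we have $\sum_jB_j\to I$, which gives the required limits.

**Statement 3.** Take unit vectors $\mathbf v_1,\mathbf v_2,\mathbf v_3$ in a plane with pairwise inner products $-1/2$. Let $Q$ be the orthogonal projector onto the plane. The matrices

$$R_j^0=\tfrac23(Q-\mathbf v_j\mathbf v_j^T)+\tfrac13(I-Q)$$

sum to $I$. Each annihilates $\mathbf v_j$ and is positive definite on $\mathbf v_j^\perp$.

Consider the linear map $(R_1,R_2,R_3)\mapsto\sum_jR_j$ on symmetric matrices with $R_j\mathbf v_j=\mathbf 0$. A symmetric matrix orthogonal to its range defines a quadratic form that vanishes on three distinct hyperplanes, so it is zero. The map is therefore onto the symmetric matrices.

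Fix a unit $\mathbf e$ with $\mathbf e^T\mathbf v_j\ne0$ for all $j$. For small $\lambda>0$, we can write $I-3\lambda\mathbf e\mathbf e^T=\sum_jR_j$, where $R_j\mathbf v_j=\mathbf 0$ and $R_j$ is close enough to $R_j^0$ to be positive definite on $\mathbf v_j^\perp$. The matrices $B_j=R_j+\lambda\mathbf e\mathbf e^T$ are positive definite and sum to $I$, and $B_j^{-1}\mathbf e$ is parallel to $\mathbf v_j$. If $m>3$, replace $B_3$ by $m-2$ copies of $B_3/(m-2)$.

All similarities are now at least $1/2$, and $\mathbf s$ is parallel to $\mathbf e$. We finish by choosing $\mathbf e$ nearly orthogonal to $\mathbf v_1$ or, when $n>2$, to the whole plane. ∎

### E. Proof of Theorem 3

Let $\mathbf v_j=\mathbf p_j/\|\mathbf p_j\|$. Because $\epsilon<\pi/2$, the set

$$\{\mathbf z:\mathbf z^T\mathbf s\ge\cos\epsilon\,\|\mathbf z\|\|\mathbf s\|\}$$

is a convex cone. By (6), it contains every $A_j\mathbf v_j$ and hence $\mathcal K$. Every nonzero vector of $\mathcal K$ is thus within angle $\epsilon$ of $\mathbf s$. Both results follow from Lemma 3 and the triangle inequality for angles. ∎

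### F. Proof of Theorem 4

All norms, inner products, and angles in this proof are those of $M_k$. Let $H_k=\nabla^2f(\mathbf w_k)$, $\boldsymbol\Delta_j=\mathbf w^*-\mathbf w_j$, $D=\|\boldsymbol\Delta_{k-m+1}\|$, and $\mathbf b_j=-M_k^{-1}\mathbf g_j$.

Each subset occurs once in $M_k$, so both $M_k$ and $H_k$ tend to $\nabla^2f(\mathbf w^*)\succeq I$. For $j\in J_k\cup\{k+1\}$, Taylor's theorem gives

$$f(\mathbf w_j)-f(\mathbf w^*)=(\tfrac12+o(1))\|\boldsymbol\Delta_j\|^2,\qquad\mathbf b_j=\boldsymbol\Delta_j+o(\|\boldsymbol\Delta_j\|).\tag{10}$$

Since the function values do not increase, $\|\boldsymbol\Delta_j\|\le(1+o(1))D$.

Write $\boldsymbol\Delta_k=\mathbf v+\mathbf z$, where $\mathbf v\in\operatorname{span}(P_k)$ and $\mathbf z$ is orthogonal to this span. The optimality of $\mathbf u_k$ gives, for $\mathbf h=\mathbf u_k-\mathbf v$,

$$\mathbf h^TH_k\mathbf h=\mathbf h^T(H_k-M_k)\mathbf z-\mathbf h^T(\mathbf g_k+H_k\boldsymbol\Delta_k)=o(D)\|\mathbf h\|.$$

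Thus $\mathbf u_k=\mathbf v+o(D)$. Since $\mathbf u_k\to\mathbf 0$ and $\mathbf g_k^T\mathbf u_k=-\mathbf u_k^TH_k\mathbf u_k$, we also have

$$f(\mathbf w_k+\mathbf u_k)-f(\mathbf w_k)=(\tfrac12+o(1))\mathbf g_k^T\mathbf u_k.$$

The unit step is therefore eventually accepted, and $\boldsymbol\Delta_{k+1}=\mathbf z+o(D)$. By (10), it suffices to prove

$$\|\mathbf z\|\le(\sin(\theta+\epsilon)+o(1))D.\tag{11}$$

Assume $\mathbf z\ne\mathbf 0$, and let $\alpha=\max_{j\in J_k}\angle(\mathbf b_j,\mathbf z)$. The residual condition gives $\angle(M_k^{-1}\tilde H_j\tilde{\mathbf s}_j,\mathbf z)\le\alpha+\epsilon$ for all $j\in J_k$.

Suppose $\alpha+\epsilon+\theta<\pi/2$. Theorem 3, applied to the matrices $\tilde H_j$ with target $\mathbf z$ and error angle $\alpha+\epsilon$, then yields a vector of $\operatorname{span}(P_k)$ at an acute angle to $\mathbf z$. This contradicts the definition of $\mathbf z$. Hence some $j\in J_k$ satisfies

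$$\langle\mathbf b_j,\mathbf z\rangle\le\sin(\theta+\epsilon)\|\mathbf b_j\|\|\mathbf z\|.$$

The difference $\boldsymbol\Delta_j-\boldsymbol\Delta_k$ is a combination of the stored update directions, so $\langle\boldsymbol\Delta_j,\mathbf z\rangle=\|\mathbf z\|^2$. Substituting (10) proves (11).

If $\xi$ is quadratic, then $M_k=H_k$ is constant, the unit step is always accepted, and every remainder above is zero. ∎

### G. Proof of Proposition 1

Let $\mathbf v_i=\bar{\mathbf s}_i/\|\bar{\mathbf s}_i\|$ and $\bar{\mathbf v}=\sum_i\beta_i\mathbf v_i$. Then $\|\bar{\mathbf v}\|^2=\bar\zeta$ and $\sum_i\beta_i\|\mathbf v_i-\bar{\mathbf v}\|^2=1-\bar\zeta$. The vector $\mathbf z=\sum_i\beta_i\bar H_i\mathbf v_i$ is a multiple of $\mathbf s$, and

$$\mathbf z-\bar{\mathbf v}=\sum_i\beta_i(\bar H_i-I)(\mathbf v_i-\bar{\mathbf v}).$$

From $\bar H_i^2\preceq L\bar H_i$, we have $\sum_i\beta_i(\bar H_i-I)^2\preceq(L-1)I$. The Cauchy–Schwarz inequality then gives $\|\mathbf z-\bar{\mathbf v}\|^2\le(L-1)(1-\bar\zeta)$. By (1),

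$$1-\mu(P)\le\sin^2\angle(\bar{\mathbf v},\mathbf s)\le\frac{\|\mathbf z-\bar{\mathbf v}\|^2}{\|\bar{\mathbf v}\|^2}\le(L-1)\frac{1-\bar\zeta}{\bar\zeta}.\qquad∎$$
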